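\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Tube-based Guaranteed Cost Model Predictive Control with a Cube-Root Bound on its Conservativeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider constrained linear systems with $n_x$ states and $s$ independent, time-varying, norm-bounded multiplicative uncertainty blocks. The tube controller of Massera, Terra and Wolf bounds the min-max cost from above by a second order cone program, but gives no bound on the loss. We prove a two-sided bound for a second order cone program of size quadratic in the horizon $N$. The constraint polyhedron must contain the origin in its interior and be bounded or symmetric. If some nonlinear causal policy solves the $N$-step min-max problem from $x_0$ with the uncertainty enlarged by a factor of order $\sqrt{n_x}\,(sN)^{1/3}\log(2N)$, then the program is feasible at $(1-\epsilon)x_0$ with no larger cost. The constant depends only on $\epsilon$ and on the asymmetry of the constraints. The exponent $1/3$ of the horizon cannot be lowered for this program, even with two states, nor for any polynomial-time feasibility test unless $\mathrm{P}=\mathrm{NP}$. Tubes with a constant feedback gain admit no bound of this kind.
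\end{abstract}

\section{INTRODUCTION}

Model predictive control (MPC) computes each input by solving a constrained optimal control problem. When the model is uncertain, the reference formulation is the closed-loop min-max problem of Scokaert and Mayne \cite{scokaert}, in which future inputs may depend on past uncertainty in any way. Its scenario tree grows exponentially with the horizon. Practical controllers therefore restrict the policy, through tubes \cite{mayne,rakovic} or affine disturbance feedback \cite{lofberg,goulart}.

For structured norm-bounded multiplicative uncertainty, Massera et al. \cite{massera} introduced the tube-based guaranteed cost MPC (T-GCMPC). Their main result, Theorem 4, states that a second order cone program (SOCP) built on a homothetic tube is conservative for the min-max problem, in cost and in feasibility. Parsi et al. \cite{parsi} obtained recursive feasibility and stability for ellipsoidal tubes. Schwenkel et al. \cite{schwenkel} treated integral quadratic constraints, and Buerger and Cannon \cite{buerger} treated nonlinear adaptive problems. Chen et al. \cite{chen} and Leeman et al. \cite{leeman} optimized the disturbance responses together with bounds on the uncertainty. The guarantees of these methods are one-sided: when the program is infeasible, they do not say whether another controller could succeed. Polyhedral methods \cite{houska} can approximate the exact value function, but rely on vertex descriptions that may grow exponentially with the dimension.

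Converse results are known for larger, dynamic uncertainty classes \cite{petersen,matni}. For memoryless time-varying parameters, however, Blanchini and Megretski \cite{blanchini} showed that nonlinear feedback can outperform linear feedback. We know of no earlier result that determines how the loss of a tube SOCP against nonlinear feedback grows with the horizon for the systems of \cite{massera}.

In this paper, we determine this growth up to a logarithm. As in Ben-Tal and Nemirovski \cite{bental}, the loss is measured by the factor by which the uncertainty must be enlarged. The results go beyond \cite[Theorem 4]{massera} in three respects:
\begin{enumerate}
\item The bound is two-sided. Under Assumptions \ref{as_sym} and \ref{as_term} below, the value of an SOCP lies between the min-max cost and the $N$-step min-max cost with a slightly enlarged initial state and an uncertainty enlarged by $O(\sqrt{n_x}(sN)^{1/3}\log(2N))$. The factor does not depend on the system matrices, the block sizes, or the numbers of inputs and constraints (Theorem \ref{th_main}).
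\item The improvement is strict. For the T-GCMPC, no finite factor works for all systems with $n_x=2$, $s=1$ and $N=3$ (Proposition \ref{pr_fixed}).
\item The exponent $1/3$ is optimal for the SOCP (Proposition \ref{pr_cube}) and, unless $\mathrm{P}=\mathrm{NP}$, for every polynomial-time feasibility test (Theorem \ref{th_hard}).
\end{enumerate}
The SOCP is a norm-bounded version of the parameterization of \cite{chen,leeman}, and we claim no novelty for it. Its size is quadratic in $N$, whereas that of the T-GCMPC is linear. The contribution is the converse bound and its optimality. The proof turns a semidefinite dual solution into a random uncertainty sequence. Gaussian rounding of a dual solution is used in \cite{bental}. Here the Gaussian vector must also be moved out of $sN$ thin cones, one after another. Our estimate of this motion adapts the energy method behind the cube-root law for maximum overhang of Paterson et al. \cite{paterson}; see also \cite{florescu} and the duality estimate of \cite{pierre}.

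Section \ref{sec_pre} gives the definitions. Section \ref{sec_gcc} proves a converse for guaranteed cost control without constraints, and Section \ref{sec_tube} derives the controller and the main theorem. Section \ref{sec_ex} contains the examples and lower bounds, and Section \ref{sec_con} concludes.

\section{PRELIMINARY RESULTS}
\label{sec_pre}

Let $q_k=[x_k;u_k]$ stack the state $x_k\in\Re^{n_x}$ and the input $u_k\in\Re^{n_u}$, with $q_N=x_N$ at the end of the horizon. With $F=[A\;\;B^u]$, the system of \cite{massera} reads
\begin{equation}
x_{k+1}=Fq_k+\sum_{i=1}^s B_iw_{k,i},\qquad y_{k,i}=C_iq_k,\qquad w_{k,i}=\Delta_{k,i}y_{k,i}.
\label{eq_sys}
\end{equation}
The uncertainty has \emph{level} $\kappa$ if the blocks $\Delta_{k,i}\in\Re^{n_{pi}\times n_{qi}}$ are arbitrary matrices with $\|\Delta_{k,i}\|\le\kappa$. Equivalently, $\|w_{k,i}\|\le\kappa\|y_{k,i}\|$. The actual system has level one.

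The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For matrices, $\ip{X}{Y}=\tr X^TY$. The index $a$ ranges over the $sN$ pairs $(k,i)$ with $0\le k<N$ and $1\le i\le s$.

\subsection{Min-Max Robust Model Predictive Control}

The stage cost is $\|Lq\|^2$, where the input columns of $L$ are linearly independent; that is, the input weight is positive definite. The constraint set is $\mathbb{C}=\{q\mid h_j^Tq\le1,\ j=1,\dots,n_c\}$. The terminal cost is $x^TPx$ and the terminal set is $\mathbb{R}_N=\{x\mid x^TE_Nx\le1\}$, with $P,E_N\succ0$.

\begin{assumption}
There is $b\ge1$ such that $-\mathbb{C}\subseteq b\,\mathbb{C}$.
\label{as_sym}
\end{assumption}

\begin{assumption}
There is a gain $K$ such that, for every $x\in\mathbb{R}_N$, the pair $q=[x;-Kx]$ lies in $\mathbb{C}$, and every level-one successor $x_+$ satisfies $x_+\in\mathbb{R}_N$ and $x_+^TPx_++\|Lq\|^2\le x^TPx$.
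\label{as_term}
\end{assumption}

Assumption \ref{as_sym} holds for every bounded $\mathbb{C}$, and with $b=1$ for every symmetric $\mathbb{C}$. Assumption \ref{as_term} describes the terminal ingredients of \cite[Lemma 4]{massera}.

\begin{definition}
For a given $x_0$, a policy selects $u_k$ as an arbitrary function of the past disturbances $w_{j,i}$, $j<k$. The min-max cost is
\begin{equation}
J_N^\kappa(x_0)=\inf_{\text{policies}}\ \sup_{\text{level }\kappa}\ \Big(\sum_{k=0}^{N-1}\|Lq_k\|^2+x_N^TPx_N\Big).
\end{equation}
The infimum is over policies that ensure $q_k\in\mathbb{C}$ for $k<N$ and $x_N\in\mathbb{R}_N$ at level $\kappa$, and is $+\infty$ if there are none. The infinite horizon cost $J_\infty^\kappa$ is defined likewise, without terminal ingredients.
\end{definition}

These policies include all nonlinear, time-varying and dynamic state feedbacks. In this notation, \cite[Theorem 4]{massera} provides an upper bound on $J_N^1$, and hence on $J^1_\infty$.

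\subsection{Separable Control Policies}

We separate the nominal trajectory from the effect of each disturbance.

\begin{definition}
A \emph{response} from $x_0$ consists of vectors $z_k=[\bar x_k;\bar u_k]$, real scalars $\sigma_a$, and matrices $\Phi_k^a=[X_k^a;U_k^a]$, with no input parts at $k=N$. They satisfy $\bar x_0=x_0$, $\bar x_{k+1}=Fz_k$ and, for $a=(j,i)$,
\begin{equation}
\Phi_k^a=0\ \ (k\le j),\qquad X_{j+1}^a=\sigma_aB_i,\qquad X_{k+1}^a=F\Phi_k^a\ \ (k>j).
\end{equation}
\end{definition}

Responses form an affine space, with free parameters $\bar u_k$, $\sigma_a$ and $U_k^{(j,i)}$ for $k>j$. For a scalar $\alpha$ and vectors $\omega_a$, the sequence
\begin{equation}
q_k=\alpha z_k+\sum_a\Phi_k^a\omega_a
\label{eq_sep}
\end{equation}
is a trajectory from $\alpha x_0$ with disturbances $w_a=\sigma_a\omega_a$. Its input $u_k$ depends only on the $\omega_{j,i}$ with $j<k$.

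\section{CONSERVATIVENESS OF GUARANTEED COST CONTROL}
\label{sec_gcc}

In this section, we show that a quadratic cost bound achieved by a nonlinear policy is nearly achieved by a linear one, with an S-procedure certificate, at a level smaller by $O((sN)^{1/3})$. We first construct the random process that will drive the uncertainty.

\subsection{A Random Walk that Leaves Thin Cones}

Fix a dimension $D$ and $0<r\le1/4$, and set $\eta=r^2/3$ and $\lambda=1+\eta^2$. Let $g,g_0,g_1,\dots$ be independent standard Gaussian vectors in $\Re^D$, and define
\begin{equation}
f_0=g_0,\qquad f_{n+1}=f_n+\eta\lambda^{n/2}g_{n+1},\qquad \hat f_n=\lambda^{-n/2}f_n.
\end{equation}
Both $f_n$ and $f_nf_n^T-\lambda^nI$ are martingales. The chain $\hat f_n$ is stationary and reversible for the standard Gaussian measure. Integrals and inner products of functions refer to this measure.

The transition operator is the Mehler operator $\mathcal{P}\psi(f)=\E\,\psi((f+\eta g)/\sqrt\lambda)$. It multiplies Hermite polynomials of degree $d$ by $\lambda^{-d/2}$. Thus $\mathcal{A}=I-\lambda\mathcal{P}$ is self-adjoint, equals $-\eta^2$ on constants, and is nonnegative in degrees $d\ge2$. For every even square-integrable function $S$, it follows that
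\begin{equation}
\ip{S}{\mathcal{A}S}\ge-\eta^2\Big(\int S\Big)^2.
\label{eq_even}
\end{equation}

\begin{definition}
An \emph{$r$-thin cone} is a set $\mathbb{K}=\{f\mid\|\Theta f\|<\|\Theta'f\|\}$, where the matrices satisfy $\|\Theta'\|_F\le r\|\Theta\|_F$.
\end{definition}

\begin{lemma}
Let $o\ge0$ be a bounded measurable function that vanishes outside an $r$-thin cone $\mathbb{K}$. Then,
\[
\ip{o}{\mathcal{A}o}\ge\frac{\eta^2}{24r^3}\Big(\int o\Big)^2.
\]
\label{le_cone}
\end{lemma}

\begin{proof}
We use the standard positive supersolution argument. If $\Theta=0$ the cone is empty, so we may normalize $\|\Theta\|_F=1$. Let
\[
\phi(f)=2\|\Theta'f\|^2-\|\Theta f\|^2+r^2,\qquad\phi_+=\max(\phi,0).
\]
On $\mathbb{K}$ we have $\phi\ge r^2$. Fix $f\in\mathbb{K}$, and put $f'=f+\eta g$ and $Z=\lambda\phi(f'/\sqrt\lambda)$. Then
\[
\E Z=\phi(f)+\eta^2\big(2\|\Theta'\|_F^2-1+r^2\big)\le\phi(f)-\eta^2(1-3r^2).
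\]
Let $Y=\|\Theta g\|+\|\Theta'g\|$. Since $f\in\mathbb{K}$, we have $\|\Theta f'\|\le\|\Theta'f'\|+\eta Y$, and so
\[
-Z\le2\eta^2Y^2-r^2\le\eta^4Y^4/r^2.
\]
The bound $\E\|Mg\|^4\le3\|M\|_F^4$, valid for any matrix $M$, gives $\E Y^4\le3(1+r)^4\le9$. The negative part of $Z$ therefore has mean at most $\eta^2r^2$. As $4r^2\le1/4$, we obtain
\begin{equation}
\lambda\mathcal{P}\phi_+\le\phi-\tfrac34\eta^2\quad\text{on }\mathbb{K}.
\label{eq_super}
\end{equation}

For $f,\tilde f\in\mathbb{K}$ we have $2o(f)o(\tilde f)\le o(f)^2\phi(\tilde f)/\phi(f)+o(\tilde f)^2\phi(f)/\phi(\tilde f)$. By reversibility, $\ip{o}{\mathcal{P}o}\le\int_{\mathbb{K}}o^2(\mathcal{P}\phi_+)/\phi$. Then \eqref{eq_super} and the Cauchy--Schwarz inequality give
\[
\ip{o}{\mathcal{A}o}\ge\tfrac34\eta^2\int_{\mathbb{K}}\frac{o^2}{\phi}\ge\tfrac34\eta^2\,\frac{(\int o)^2}{\int_{\mathbb{K}}\phi}.
\]

It remains to show that $\int_{\mathbb{K}}\phi\le18r^3$. Put $t=\|\Theta'f\|^2/r^2$. Since $(2t+1)e^{-t/8}\le16e^{-15/16}<6.3$, on $\mathbb{K}$ we have
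\[
\phi\le r^2(2t+1)\le6.3\,r^2\exp\Big(\frac t4-\frac{\|\Theta f\|^2}{8r^2}\Big).
\]
The exponential integrates over $\Re^D$ to $\det(M_1+M_2)^{-1/2}$, where $M_1=I-\Theta'^T\Theta'/(2r^2)$ and $M_2=\Theta^T\Theta/(4r^2)$. We have $0\prec M_1\preceq I$ and $\det M_1\ge1-\tr(I-M_1)\ge1/2$. Hence
\[
\det(M_1+M_2)\ge\det M_1\,(1+\tr M_1^{-1}M_2)\ge1/(8r^2).
\]
The claim follows from $6.3\sqrt8<18$.
\end{proof}

\begin{lemma}
Let $\mathbb{K}_1,\dots,\mathbb{K}_T$ be $r$-thin cones, with $\chi=24Tr^3<1$. Define $\tau_0=0$ and $\tau_t=\min\{n\ge\tau_{t-1}\mid f_n\notin\mathbb{K}_t\}$. Then, the $\tau_t$ are almost surely finite, $(f_{\tau_t})_{t=0}^T$ is a martingale for the history of the walk up to these times, and
\[
\E f_{\tau_T}f_{\tau_T}^T\preceq\frac{1+\chi}{1-\chi}\,I.
\]
\label{le_walk}
\end{lemma}

\begin{proof}
First replace each $\tau_t$ by $\min(\tau_t,\bar n)$, for a fixed integer $\bar n$. Define the occupation density $o_t\ge0$ by
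\[
\ip{o_t}{\psi}=\E\sum_{\tau_{t-1}\le n<\tau_t}\lambda^n\psi(\hat f_n)\quad\text{for all bounded measurable }\psi.
\]
It exists and is at most $\sum_{n<\bar n}\lambda^n$, because each $\hat f_n$ is standard Gaussian. It vanishes outside $\mathbb{K}_t$. It is even, because changing the sign of the walk preserves the stopping times.

Put $S_t=o_1+\dots+o_t$, $m_t=\int o_t$ and $m=\sum_tm_t$. Summing conditional increments gives
\begin{equation}
\E\,\lambda^{\tau_t}\psi(\hat f_{\tau_t})=\int\psi-\ip{S_t}{\mathcal{A}\psi}.
\label{eq_dynkin}
\end{equation}
For $\psi=o_t$ the left side is nonnegative, so $\ip{S_t}{\mathcal{A}o_t}\le m_t$. By Lemma \ref{le_cone},
\[
\ip{S_t}{\mathcal{A}S_t}-\ip{S_{t-1}}{\mathcal{A}S_{t-1}}=2\ip{S_t}{\mathcal{A}o_t}-\ip{o_t}{\mathcal{A}o_t}\le2m_t-\frac{\eta^2m_t^2}{24r^3}.
\]
We sum over $t$, and use \eqref{eq_even} and $\sum_tm_t^2\ge m^2/T$. This yields $-\eta^2m^2\le2m-\eta^2m^2/\chi$, so $\eta^2m\le2\chi/(1-\chi)$. Now \eqref{eq_dynkin} with $\psi=1$ gives
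\[
\E\lambda^{\tau_T}=1+\eta^2m\le(1+\chi)/(1-\chi).
\]
By monotone convergence, this bound also holds without truncation. Thus $\tau_T$ is almost surely finite, and the walk stopped at $\tau_T$ is bounded in mean square. Optional stopping gives the martingale property and $\E f_{\tau_T}f_{\tau_T}^T=(\E\lambda^{\tau_T})I$.
\end{proof}

\subsection{Synthesis of a Guaranteed Cost Controller}

\begin{theorem}
Let $0<\epsilon<1$, $\beta>0$ and $\kappa=8\beta(sN/\epsilon)^{1/3}$, and let $G_0,\dots,G_N$ be matrices. Suppose that some policy ensures $\sum_{k=0}^N\|G_kq_k\|^2\le1$ from $x_0$ at level $\kappa$. Then, there are gains $K_k$ and scalars $d_a>0$ with the following property. For every $\alpha\in\Re$ and arbitrary vectors $w_a$, the trajectory from $\alpha x_0$ under $u_k=-K_kx_k$ satisfies
\begin{equation}
(1-\epsilon)\sum_{k=0}^N\|G_kq_k\|^2+\sum_a\frac{\|y_a\|^2}{d_a^2}\le\alpha^2+\sum_a\frac{\|w_a\|^2}{\beta^2d_a^2},
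\label{eq_gcc}
\end{equation}
with strict inequality if $\alpha\ne0$.
\label{th_gcc}
\end{theorem}

In particular, these gains guarantee the cost $1/(1-\epsilon)$ from $x_0$ at level $\beta$.

\begin{proof}
Put $\theta=(1-\epsilon)^{-1/2}$. For a sequence $Q=(Q_k)$ of vectors or matrices, let $\mathbf{G}Q$ stack the $G_kQ_k$, and let $\mathbf{C}Q$ stack the $C_iQ_k$, $k<N$. Let $\Phi$ place the $\Phi^a$ side by side, and let $\Sigma_p=\diag(\sigma_aI_{n_{pi}})$ and $\Sigma_q=\diag(\sigma_aI_{n_{qi}})$. We claim that some response from $x_0$ satisfies
\begin{equation}
\begin{bmatrix}
1&\star&\star&\star\\
0&\Sigma_p/\beta^2&\star&\star\\
-\mathbf{G}z&-\mathbf{G}\Phi&\theta^2I&\star\\
-\mathbf{C}z&-\mathbf{C}\Phi&0&\Sigma_q
\end{bmatrix}\succ0,
\label{eq_lmi}
\end{equation}
where $\star$ is determined by symmetry. Steps 1--3 prove the claim by contradiction, and Step 4 constructs the gains.

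\emph{Step 1: the dual solution.} Suppose that no response satisfies \eqref{eq_lmi}. By separation, some nonzero matrix $VV^T$ has nonpositive inner product with all the matrices in \eqref{eq_lmi}. Let $V$ have $D$ columns and block rows $v^T$, $\Omega=(\Omega_a)$, $\Gamma=(\Gamma_k)$ and $H=(H_a)$. Define $\mathcal{F}(Q)=\ip{\Gamma}{\mathbf{G}Q}+\ip{H}{\mathbf{C}Q}$. Then every response satisfies
\begin{equation}
\|v\|^2+\theta^2\|\Gamma\|_F^2+\sum_a\sigma_a\Big(\frac{\|\Omega_a\|_F^2}{\beta^2}+\|H_a\|_F^2\Big)\le2\mathcal{F}\Big(zv^T+\sum_a\Phi^a\Omega_a\Big).
\label{eq_dual}
\end{equation}
Introduce the adjoint variables
\[
\Lambda_N=G_N^T\Gamma_N,\qquad[\Lambda_k;\Xi_k]=F^T\Lambda_{k+1}+G_k^T\Gamma_k+\sum_iC_i^TH_{k,i}.
\]
Whenever $Q_k=[X_k;U_k]$ and $X_{k+1}=FQ_k+\sum_iB_iW_{k,i}$, telescoping gives
\begin{equation}
\mathcal{F}(Q)=\ip{\Lambda_0}{X_0}+\sum_k\ip{\Xi_k}{U_k}+\sum_{k,i}\ip{B_i^T\Lambda_{k+1}}{W_{k,i}}.
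\label{eq_adj}
\end{equation}

Let $\Pi_k$ be the orthogonal projector onto the span of $v$ and the rows of all $\Omega_{j,i}$ with $j<k$. Put $\Theta_{k,i}=B_i^T\Lambda_{k+1}\Pi_{k+1}$. The argument of $\mathcal{F}$ in \eqref{eq_dual} has $X_0=x_0v^T$ and $W_a=\sigma_a\Omega_a$. Its input parts are arbitrary matrices with $U_k=U_k\Pi_k$, and the $\sigma_a$ are arbitrary reals. An affine function that is bounded on one side is constant. Therefore,
\begin{gather}
\Xi_k\Pi_k=0,\qquad\|\Omega_a\|_F^2/\beta^2+\|H_a\|_F^2=2\ip{\Theta_a}{\Omega_a},\label{eq_d1}\\
\|v\|^2+\theta^2\|\Gamma\|_F^2\le2x_0^T\Lambda_0v.\label{eq_d2}
\end{gather}
If $\Gamma=0$, backward induction with \eqref{eq_d1} makes all $\Lambda_k$, $\Omega_a$ and $H_a$ vanish. Then \eqref{eq_d2} gives $v=0$, contrary to $V\ne0$. So $\Gamma\ne0$, and \eqref{eq_d2} forces $v\ne0$. With $e=v/\|v\|$, completing squares in \eqref{eq_d1} and \eqref{eq_d2} gives
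\begin{equation}
\|H_a\|_F\le\beta\|\Theta_a\|_F,\qquad\theta\|\Gamma\|_F\le x_0^T\Lambda_0e.
\label{eq_d3}
\end{equation}

\emph{Step 2: the uncertainty sequence.} Let $T=sN$ and $r=2\beta/\kappa=(\epsilon/T)^{1/3}/4$. For $a=(k,i)$ and $t=sk+i$, set
\[
\mathbb{K}_t=\{f\mid\tfrac\kappa2\|\Theta_af\|<\|H_a\Pi_kf\|\}.
\]
These cones are $r$-thin by \eqref{eq_d3}. Lemma \ref{le_walk} applies with $\chi=3\epsilon/8$. Since $(1+\chi)/(1-\chi)<\theta^2$, the vector $f_*=f_{\tau_T}$ satisfies $\E f_*f_*^T\prec\theta^2I$.

For each $i$, fix a finite set of unit vectors in $\Re^{n_{pi}}$ over which $\max_\omega\omega^T\xi\ge\|\xi\|/2$ for every $\xi$. Let $\omega_a$ be the first element of this set that maximizes $\omega^T\Theta_af_{\tau_t}$, and let $\alpha=e^Tf_0$. Run the given policy from $x_0$ against the level-$\kappa$ disturbances $w_a=\kappa\,\mathrm{sign}(\alpha)\|y_a\|\omega_a$. This trajectory is determined by finitely many finite-valued random variables, so no regularity of the policy is needed.

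Multiply the whole trajectory by $\alpha$, and from now on denote the result by $(q,y,w)$. It starts at $\alpha x_0$ and satisfies $\|\mathbf{G}q\|\le|\alpha|$ and $w_a=\kappa\|y_a\|\omega_a$. Since $f_{\tau_t}\notin\mathbb{K}_t$,
\begin{equation}
w_a^T\Theta_af_{\tau_t}\ge\tfrac\kappa2\|y_a\|\,\|\Theta_af_{\tau_t}\|\ge y_a^TH_a\Pi_kf_{\tau_t}.
\label{eq_point}
\end{equation}

\emph{Step 3: the contradiction.} Define $Q_k=\E q_kf_*^T$ and $W_a=\E w_af_*^T$. By linearity, \eqref{eq_adj} applies to these matrices. The martingale property gives $X_0=x_0\E[\alpha f_0^T]=x_0e^T$.

The first $sk$ cones depend on $f$ only through $\Pi_kf$. Thus $\tau_{sk}$, $q_k$ and $w_{k-1,i}$ are determined by the projected walk $\Pi_kf_n$ up to time $\tau_{sk}$. In the definitions of $Q_k$ and $W_{k-1,i}$ we may therefore replace $f_*$ by $f_{\tau_{sk}}$. The walk $(I-\Pi_k)f_n$ is centered and independent of the projected walk. Hence
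\begin{equation}
Q_k=Q_k\Pi_k,\qquad W_{k-1,i}=W_{k-1,i}\Pi_k.
\label{eq_causal}
\end{equation}
By \eqref{eq_d1}, this implies $\ip{\Xi_k}{U_k}=0$. Taking expectations in \eqref{eq_point}, and using the martingale property and \eqref{eq_causal}, we also get
\[
\ip{B_i^T\Lambda_{k+1}}{W_a}=\ip{\Theta_a}{W_a}\ge\ip{H_a}{C_iQ_k}.
\]
Substitution in \eqref{eq_adj} yields $\ip{\Gamma}{\mathbf{G}Q}\ge x_0^T\Lambda_0e\ge\theta\|\Gamma\|_F$. On the other hand,
\[
\ip{\Gamma}{\mathbf{G}Q}=\E\big[(\mathbf{G}q)^T\Gamma f_*\big]\le(\E\alpha^2)^{1/2}\big(\E\|\Gamma f_*\|^2\big)^{1/2}<\theta\|\Gamma\|_F.
\]
This contradiction proves that \eqref{eq_lmi} is feasible.

\emph{Step 4: state feedback.} Take a solution of \eqref{eq_lmi}. Then $\sigma_a>0$, and we set $d_a=\sqrt{\sigma_a}$. Define $P_N=(1-\epsilon)G_N^TG_N$ and
\[
\ell_k(q,w)=(1-\epsilon)\|G_kq\|^2+\sum_i\frac{\|C_iq\|^2-\|w_i\|^2/\beta^2}{d_{k,i}^2}.
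\]
By the Schur complement, the causal policy \eqref{eq_sep} satisfies
\begin{equation}
\sum_{k<N}\ell_k(q_k,w_k)+x_N^TP_Nx_N<\alpha^2\quad\text{for all }(\alpha,w)\ne0.
\label{eq_strict}
\end{equation}
We show by backward induction that
\[
x^TP_kx=\min_u\max_w\big(\ell_k(q,w)+x_+^TP_{k+1}x_+\big),\qquad x_+=Fq+\textstyle\sum_iB_iw_i,
\]
defines a matrix $P_k\succeq0$, with both extrema attained. Assume this for the stages after $k$. In \eqref{eq_strict}, take $\alpha=0$, no disturbance before time $k$, any $w_k\ne0$, and the maximizing disturbances afterwards. This gives $\ell_k(0,w_k)+x_{k+1}^TP_{k+1}x_{k+1}<0$. So the function maximized at stage $k$ is strictly concave in $w$. Its maximum is a quadratic form in $q$, which is nonnegative because $w=0$ is allowed. This form has a linear minimizer $u=-K_kx$, which completes the induction.

Taking $\alpha=1$ and maximizing disturbances throughout in \eqref{eq_strict} gives $x_0^TP_0x_0<1$. Under $u_k=-K_kx_k$, the left side of \eqref{eq_strict} is at most $\alpha^2x_0^TP_0x_0$ for all $w$. This proves \eqref{eq_gcc}.
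\end{proof}

\section{TUBE GUARANTEED COST MODEL PREDICTIVE CONTROL}
\label{sec_tube}

We now formulate the controller. For a response and a matrix $G$, define
\begin{equation}
[G]_k=\|Gz_k\|+\sum_a\|G\Phi_k^a\|_F.
\end{equation}
This convex function of the response bounds $\|Gq_k\|$ in \eqref{eq_sep} when $\alpha=1$ and all $\|\omega_a\|\le1$. A \emph{tube} is a response with $\sigma_{k,i}\ge[C_i]_k$ for all $(k,i)$. The tubes from $x_0$ form a convex set. The online problem is
\begin{equation}
\begin{aligned}
\bar J_N(x_0)=\min\ \ &\sum_{k=0}^{N-1}[L]_k^2+[P^{1/2}]_N^2\\
\text{s.t.}\ \ &(z,\Phi,\sigma)\text{ is a tube from }x_0,\\
&h_j^Tz_k+\textstyle\sum_a\|h_j^T\Phi_k^a\|\le1\quad(j\le n_c,\ k<N),\\
&[E_N^{1/2}]_N\le1.
\end{aligned}
\label{eq_socp}
\end{equation}
With one epigraph variable per norm, this is an SOCP with $O(s(s+n_c)N^2)$ cones. We write $\bar J_n$ for the same problem with horizon $n$ and the same terminal ingredients. Thus $\bar J_0(x)$ equals $x^TPx$ on $\mathbb{R}_N$ and $+\infty$ elsewhere.

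If \eqref{eq_socp} is feasible, its minimum is attained. Indeed, going forward in time, we can lower each $\sigma_{k,i}$ to $[C_i]_k$ and scale $\Phi^{(k,i)}$ by the same factor. Such tubes with a given cost bound form a closed set. This set is bounded, by induction on $k$, because the input columns of $L$ are independent.

\begin{lemma}
Let $n\ge1$ and $\bar J_n(x)<\infty$, and let $u$ be the first nominal input of an optimal tube. Then, $q=[x;u]\in\mathbb{C}$, and every level-one successor satisfies $\bar J_{n-1}(x_+)\le\bar J_n(x)-\|Lq\|^2$.
\label{le_shift}
\end{lemma}

\begin{proof}
We have $q=z_0\in\mathbb{C}$ and $\|w_{0,i}\|\le\|C_iz_0\|\le\sigma_{0,i}$. So $w_{0,i}=\sigma_{0,i}\omega_i$ with $\|\omega_i\|\le1$. Take $z_{k+1}+\sum_i\Phi_{k+1}^{(0,i)}\omega_i$ as the nominal trajectory from $x_+$, and shift the remaining $\Phi^a$ and $\sigma_a$ by one step. By the triangle inequality, each new $[G]_k$ is at most the old $[G]_{k+1}$. The same holds for the left sides of the constraints involving $h_j$. The shifted tube is thus feasible and has the required cost.
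\end{proof}

The next lemma converts the certificate \eqref{eq_gcc} into a tube. It uses the classical dyadic splitting of a triangular matrix; see, e.g., \cite{kwapien}. Let $c_N=\sqrt{n_x}\,\lceil\log_2(N+1)\rceil$.

\begin{lemma}
Suppose that the conclusion of Theorem \ref{th_gcc} holds with $\beta=c_N/\sqrt\epsilon$. Split each $G_k$ into row blocks $G_{k,l}$. Then, some tube from $x_0$ satisfies
\[
\sum_{k,l}[G_{k,l}]_k^2<(1-\epsilon)^{-2}.
\]
\label{le_tube}
\end{lemma}

\begin{proof}
Close the loop with the gains $K_k$. For zero initial state, let $\mathbf{T}$ be the matrix that maps the inputs $w_a/(\beta d_a)$ to the outputs $\sqrt{1-\epsilon}\,G_{k,l}q_k$ and $y_a/d_a$. By \eqref{eq_gcc}, $\|\mathbf{T}\|\le1$. Let $\mathbf{M}$ be obtained by replacing each block of $\mathbf{T}$ by its Frobenius norm. We first show that $\|\mathbf{M}\|\le c_N$.

A block with input time $j$ and output time $k$ vanishes unless $0\le j<k\le N$. Group these pairs by the highest binary digit in which $j$ and $k$ differ. There are $\lceil\log_2(N+1)\rceil$ groups. Each group is a union of products $I\times I'$ of adjacent time intervals, and different products in a group share no rows or columns. The submatrix of $\mathbf{T}$ for $I\times I'$ factors through the state at the first time of $I'$. It has rank at most $n_x$ and norm at most one, so its Frobenius norm is at most $\sqrt{n_x}$. The corresponding submatrix of $\mathbf{M}$ has the same Frobenius norm. Each group therefore contributes at most $\sqrt{n_x}$ to $\|\mathbf{M}\|$.

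Now take $\bar u_k=-K_k\bar x_k$ and $U_k^a=-K_kX_k^a$, and define $\sigma_{k,i}=[C_i]_k$ forward in time. This is a tube. Let $\xi$ and $\varsigma$ be the vectors with entries $\sqrt{1-\epsilon}\,[G_{k,l}]_k$ and $\sigma_a/d_a$, respectively. By construction,
\[
[\xi;\varsigma]=\xi^0+\mathbf{M}\varsigma/\beta,
\]
where $\xi^0$ lists the norms of the scaled outputs along $z$. Inequality \eqref{eq_gcc} with $\alpha=1$ and $w=0$ gives $\|\xi^0\|<1$. By the Cauchy--Schwarz inequality,
\[
\|\xi\|^2+\|\varsigma\|^2<(1+\sqrt\epsilon\,\|\varsigma\|)^2\le\frac1{1-\epsilon}+\|\varsigma\|^2.\qedhere
\]
\end{proof}

The main result follows by choosing the weights $G_k$ through convex duality.

\begin{theorem}
Consider the system \eqref{eq_sys} under Assumptions \ref{as_sym} and \ref{as_term}. Let $N\ge1$, $0<\epsilon<1$ and
\begin{equation}
\kappa=8\,(b/\epsilon)^{5/6}\,\sqrt{n_x}\,\lceil\log_2(N+1)\rceil\,(sN)^{1/3}.
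\label{eq_kappa}
\end{equation}
Then, for every $x$, the value of the SOCP \eqref{eq_socp} satisfies
\begin{equation}
J_\infty^1(x)\le J_N^1(x)\le\bar J_N(x)\le J_N^\kappa\Big(\frac{x}{1-\epsilon}\Big).
\label{eq_main}
\end{equation}
The inequalities hold in $[0,+\infty]$, so they also compare the feasible sets.
\label{th_main}
\end{theorem}

\begin{proof}
The first inequality follows by applying $u=-Kx$ from time $N$ on. The second follows by applying Lemma \ref{le_shift} for $n=N,\dots,1$.

For the third, let $x_0=x/(1-\epsilon)$ and $\epsilon'=\epsilon/b$. We may assume that $J_N^\kappa(x_0)$ is finite. Fix $J>J_N^\kappa(x_0)$ and a policy that is feasible at level $\kappa$ with cost at most $J$.

Append to the system a constant state $x^c$, with initial value one. The disturbances do not affect it. Hence the tubes are unchanged, and the submatrices in the proof of Lemma \ref{le_tube} still have rank at most $n_x$. Let $\tilde h_j^T$ be the row that represents the output
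\[
\frac{2h_j^Tq+(b-1)x^c}{b+1}.
\]
Assumption \ref{as_sym} gives $-b\le h_j^Tq\le1$ on $\mathbb{C}$, so the policy keeps this output in $[-1,1]$.

Consider the following finitely many convex functions on the tubes from $x_0$:
\begin{equation}
\frac1J\Big(\sum_{k<N}[L]_k^2+[P^{1/2}]_N^2\Big),\qquad[\tilde h_j^T]_k^2\ \ (j\le n_c,\ k<N),\qquad[E_N^{1/2}]_N^2.
\label{eq_funcs}
\end{equation}
Give them any nonnegative weights $\mu_0$, $\mu_{k,j}$, $\mu_N$ that sum to one. For $k<N$, let $G_k$ have the row blocks $\sqrt{\mu_0/J}\,L$ and $\sqrt{\mu_{k,j}}\,\tilde h_j^T$. Let $G_N$ have the row blocks $\sqrt{\mu_0/J}\,P^{1/2}$ and $\sqrt{\mu_N}\,E_N^{1/2}$. The policy ensures $\sum_k\|G_kq_k\|^2\le1$ at level $\kappa$, and
\[
\kappa=8\,\frac{c_N}{\sqrt{\epsilon'}}\Big(\frac{sN}{\epsilon'}\Big)^{1/3}.
\]
Theorem \ref{th_gcc} and Lemma \ref{le_tube}, applied with $\epsilon'$, give a tube on which the weighted sum of \eqref{eq_funcs} is less than $(1-\epsilon')^{-2}$.

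We now use the convex theorem of the alternative \cite{fan}. It states that finitely many real convex functions on a convex set are either all negative at some point, or have a convex combination that is nonnegative everywhere. Since the weights were arbitrary, a single tube makes every function in \eqref{eq_funcs} less than $(1-\epsilon')^{-2}$. For this tube,
\[
h_j^Tz_k+\sum_a\|h_j^T\Phi_k^a\|\le\frac{b+1}{2(1-\epsilon')}-\frac{b-1}2=1+\frac{(b+1)\epsilon'}{2(1-\epsilon')}\le\frac1{1-\epsilon}.
\]
Multiply $(z,\Phi,\sigma)$ by $1-\epsilon$. Since $\epsilon'\le\epsilon$, the result is feasible for \eqref{eq_socp} at $x$, with cost at most $J$. Finally, let $J$ decrease to $J_N^\kappa(x_0)$.
\end{proof}

The program does not depend on $\epsilon$, so \eqref{eq_main} holds for all $\epsilon$ at once. A variable horizon, as used for example in \cite{bujarbaruah}, carries the cost bound to the closed loop.

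\begin{corollary}
Under Assumption \ref{as_term}, let $V=\min_{0\le n\le N}\bar J_n$. At each step, apply the first input of a minimizing program, or $-Kx$ if the minimizing horizon is zero. If $V(x_0)<\infty$, then at level one the controller remains feasible, $q_k\in\mathbb{C}$ for all $k$, and $\sum_{k=0}^\infty\|Lq_k\|^2\le V(x_0)\le\bar J_N(x_0)$. If $L$ has full column rank, the origin is also exponentially stable on each sublevel set of $V$.
\end{corollary}

\begin{proof}
Lemma \ref{le_shift} and Assumption \ref{as_term} give $q_k\in\mathbb{C}$ and $V(x_{k+1})\le V(x_k)-\|Lq_k\|^2$, which proves the first claims. If $L$ has full column rank, then $V(x_k)\ge\|Lq_k\|^2\ge c_1\|x_k\|^2$ for some $c_1>0$. On $\{V\le\bar V\}$ we have $V(x)\le\max(x^TPx,\bar V\,x^TE_Nx)\le c_2\|x\|^2$. Hence $V(x_{k+1})\le(1-c_1/c_2)V(x_k)$.
\end{proof}

\begin{remark}
We do not claim that $\bar J_N$ is below the T-GCMPC value at every state. Its minimum with any other upper bound on $J_N^1$ also satisfies \eqref{eq_main}.
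\end{remark}

\section{EXAMPLES AND LOWER BOUNDS}
\label{sec_ex}

The examples in this section are analytical. All of them are time-invariant, have scalar uncertainty blocks, and satisfy Assumptions \ref{as_sym} and \ref{as_term} with $b=1$.

\subsection{Investigated System}

Identify $\Re^2$ with the complex plane, with imaginary unit $\jmath$ and the real inner product. For $c,\vartheta>0$, put $e_{k,i}=\exp(\jmath(sk+i)\vartheta)$ and consider
\begin{equation}
p_{k+1}=p_k+\sum_{i=1}^se_{k,i}(u_{k,i}+\jmath c\,w_{k,i}),\qquad
p'_{k+1}=p'_k+\sum_{i=1}^se_{k,i}(u_{k,i}-\jmath c\,w_{k,i}).
\label{eq_gadget}
\end{equation}
The inputs and disturbances are real, and $y_{k,i}=u_{k,i}$. Each input thus causes an uncertain displacement perpendicular to its own direction.

This is a time-invariant system written in moving coordinates. Let $\zeta=\frac12\exp(-\jmath s\vartheta)$. The states $\zeta^kp_k$ and $\zeta^kp'_k$, with inputs $2^{-k}u_{k,i}$ and disturbances $2^{-k}w_{k,i}$, obey \eqref{eq_sys}, where $A$ is multiplication by $\zeta$. For that system we take $L=I$, $K=0$, $P=\frac43I$ and no stage constraints. Since $K=0$ gives $y=0$, Assumption \ref{as_term} holds for every terminal set defined by a positive definite Hermitian form. The same is true for several copies of \eqref{eq_gadget} with a common $\zeta$.

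\begin{lemma}
Let $0<\delta\le1/2$, $\nu=c\kappa\ge1$, $\vartheta\le\delta/(24\nu)$ and
\begin{equation}
N\ge\lceil\pi/(s\vartheta)\rceil\,\lceil48\nu^2/\delta^3\rceil.
\label{eq_N}
\end{equation}
Then, from $(p_0,p_0')=(1,0)$, some policy ensures $|p_N|\le\delta$ and $|p'_N|\le1+2\delta$ at level $\kappa$.
\label{le_gadget}
\end{lemma}

\begin{proof}
Let $W=(1+\delta)|p|+(|p'|^2+\delta^2)^{1/2}$, whose initial value is $1+2\delta\le2$. For $|p|>\delta$, let $g$ and $g'$ be its gradients in $p$ and $p'$. Then $|g|-|g'|\ge\delta$ and $|g\pm g'|\le3$. The unit vector $e_*=(g'-g)/|g'-g|$ satisfies
\[
\ip{g+g'}{e_*}=\frac{|g'|^2-|g|^2}{|g'-g|}\le-\delta,\qquad\ip{g-g'}{\jmath e_*}=0.
\]
The policy acts only when $|p_k|>\delta$ and some $e=\pm e_{k,i}$ has $|e-e_*|\le\vartheta$. It then applies $u_{k,i}=\pm\hat u$ on one such channel, where $\hat u=\delta^2/(12\nu^2)$. All other inputs are zero.

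When the policy acts, $p$ and $p'$ change by $e(\hat u+\jmath\omega)$ and $e(\hat u-\jmath\omega)$, for some $|\omega|\le\nu\hat u$. Both increments have squared modulus at most $2\nu^2\hat u^2$. By concavity of the square root, the change in $W$ is at most
\[
\hat u\ip{g+g'}{e}+\omega\ip{g-g'}{\jmath e}+\frac{3\nu^2\hat u^2}{\delta}\le-\delta\hat u+6\nu\vartheta\hat u+\frac{\delta\hat u}4\le-\frac{\delta^3}{24\nu^2}.
\]
Since $W>0$, the policy acts fewer than $48\nu^2/\delta^3$ times.

Between actions the state is constant. Over $\lceil\pi/(s\vartheta)\rceil$ consecutive steps, the directions $\pm e_{k,i}$ come within $\vartheta$ of every unit vector. So the policy acts in every such window as long as $|p|>\delta$. By \eqref{eq_N}, $|p_N|\le\delta$. Also $|p'_N|\le W\le1+2\delta$.
\end{proof}

\subsection{Controller Comparison}

The predicted inputs of the T-GCMPC \cite{massera}, and those of \cite{parsi}, have the form $u_k=v_k-K_Rx_k$. Here $v_k$ does not depend on the disturbances and $K_R$ is constant. Such policies admit no analogue of Theorem \ref{th_main}, however $K_R$ is chosen.

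\begin{proposition}
For every $\kappa\ge1$, there is a problem with $n_x=2$, $s=1$ and $N=3$ such that $J_3^\kappa(x_0)<\infty$, but no policy $u_k=v_k-K_Rx_k$ is feasible from $x_0/2$ at level one.
\label{pr_fixed}
\end{proposition}

\begin{proof}
Write $x=(\xi,\xi')$, and take $x_0=(0,1)$ and
\[
\xi_{k+1}=\frac{\xi_k}{4\kappa}+u_k+16\kappa w_k,\qquad\xi'_{k+1}=0,\qquad y_k=\xi'_k,\qquad|u_k|\le1.
\]
Assumption \ref{as_term} holds with $L=I$, $K=0$, $P=\diag(2,1025\kappa^2)$ and any sublevel set of $x^TPx$. We choose one of diameter less than $1/(4\kappa)$. At level $\kappa$, the inputs $u_0=u_1=0$ and $u_2=-w_0/\kappa$ are admissible and give $x_3=0$.

From $x_0/2$ at level one, compare the two runs with $w_0=\pm1/2$. Their values of $\xi_1$ differ by $16\kappa$. If $k_1$ is the first entry of $K_R$, the constraint on $u_1$ forces $|k_1|\le1/(8\kappa)$. The values of $\xi_3$ then differ by $16\kappa(1/(4\kappa)-k_1)^2\ge1/(4\kappa)$. So one of the runs misses the terminal set.
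\end{proof}

The next result shows that \eqref{eq_kappa} has the right order in $sN$, up to the logarithm.

\begin{proposition}
There is an absolute constant $C$ with the following property. For all $s\ge1$ and $\kappa\ge s$, some problem with $n_x=2$, $s$ blocks and $sN\le C\kappa^3$ has $J_N^\kappa(x_0)<\infty$ and $\bar J_N(x_0/2)=\infty$.
\label{pr_cube}
\end{proposition}

\begin{proof}
Keep only the state $p$ in \eqref{eq_gadget}; a policy can compute $p'$ from past data. Take $c=4$, $\delta=1/8$, $\vartheta=\delta/(24c\kappa)$, equality in \eqref{eq_N}, and the terminal set $|p_N|\le1/8$. Then $sN=O(\kappa^3)$, and Lemma \ref{le_gadget} gives feasibility at level $\kappa$ from $p_0=1$.

Suppose that \eqref{eq_socp} is feasible from $p_0=1/2$, and express its solution in the moving coordinates. For all disturbances with $|w_a|\le\sigma_a$, formula \eqref{eq_sep} gives a trajectory with $|u_a|\le\sigma_a$ and $|p_N|\le1/8$. Let $S=\sum_a\sigma_a$. The case $w=0$ shows that $S\ge3/8$. Along one of the two coordinate axes, the absolute values of the components of the vectors $\sigma_a\jmath e_a$ sum to at least $S/2$. With suitable signs $w_a=\pm\sigma_a$, that component of $p_N$ is at least $cS/2-S=S>1/8$, a contradiction.
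\end{proof}

\subsection{Complexity Analysis}

We now show that other efficient methods cannot lower the exponent, even at the price of an arbitrary power of the dimension. We use a theorem of Petrank \cite{petrank}: for some rational $\gamma_0\in(0,1)$, it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic. The reduction passes through the maximization of a Hermitian form over phases, a known source of hardness in robust control \cite{toker}.

\begin{theorem}
There is an absolute constant $\epsilon_0>0$ such that, for all fixed $a_1\ge0$ and $0<a_2\le1/3$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(i)] $J_N^\kappa(x_0)<\infty$ for $\kappa=n_x^{a_1}N^{1/3-a_2}$;
\item[(ii)] $J_N^1((1-\epsilon_0)x_0)=\infty$.
\end{enumerate}
This holds for rational data, $N$ given in unary, scalar blocks and $n_u=s=n_x/4$.
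\label{th_hard}
\end{theorem}

\begin{proof}
Given a graph with edge set $\mathcal{E}$, introduce one complex variable for each vertex and each edge, $m$ in total. Define
\[
\mathcal{Q}(z)=\frac1{9|\mathcal{E}|}\sum_{vv'\in\mathcal{E}}\big(|z_v-z_{v'}|^2+|z_{v'}-z_{vv'}|^2+|z_{vv'}-z_v|^2\big).
\]
Each summand equals $3(|z_v|^2+|z_{v'}|^2+|z_{vv'}|^2)-|z_v+z_{v'}+z_{vv'}|^2$, so $\mathcal{Q}(z)\le\|z\|_\infty^2$. If the graph is 3-colorable, use the cube roots of unity as colors, and give each edge the color missing at its ends. This yields a unimodular vector $z^*$ with $\mathcal{Q}(z^*)=1$.

In the other case, take any unimodular $z$ and color the vertices by a randomly rotated partition of the circle into three equal arcs. An edge whose ends have angular distance $\psi\le2\pi/3$ is monochromatic with probability
\[
1-\frac{3\psi}{2\pi}\le2\cos\frac\psi2-1\le|z_v+z_{v'}+z_{vv'}|.
\]
The first inequality follows from concavity. Other edges are never monochromatic. The mean of $|z_v+z_{v'}+z_{vv'}|$ over the edges is therefore at least $\gamma_0$. With $\gamma=\gamma_0^2/18$, this gives $\mathcal{Q}(z)\le1-2\gamma$. By convexity and homogeneity,
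\begin{equation}
\mathcal{Q}(z)\le(1-2\gamma)\|z\|_\infty^2\quad\text{for all }z.
\label{eq_gap}
\end{equation}

Fix an integer $d>(a_1+2)/(3a_2)$, and set
\[
\epsilon_0=\frac\gamma6,\quad c=\frac{12}\gamma,\quad\delta=\frac{\gamma^2}{36m},\quad\nu=cm^d,\quad l=\Big\lceil\frac{48\nu}\delta\Big\rceil,\quad\vartheta=2\arctan\frac1l,\quad N=4l\Big\lceil\frac{48\nu^2}{\delta^3}\Big\rceil.
\]
Take $m$ single-input copies of \eqref{eq_gadget}, and let $x_0$ start each copy at $(1,0)$. Collect their states in vectors $p$ and $p'$, and impose the terminal constraint
\begin{equation}
\|p_N\|^2/\delta+\delta\|p'_N\|^2+\mathcal{Q}(p'_N)\le1-\gamma.
\label{eq_term}
\end{equation}
We have $\exp(\jmath\vartheta)=(l+\jmath)/(l-\jmath)$ and $N=O(m^{3d+4})$. The instance thus has rational data of polynomial size. Since $1/l\le\vartheta\le2/l$, Lemma \ref{le_gadget} applies to each copy at level $m^d$.

If \eqref{eq_gap} holds, the policy of Lemma \ref{le_gadget} makes the left side of \eqref{eq_term} at most
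\[
m\delta+(1+2\delta)^2(m\delta+1-2\gamma)\le1-2\gamma+7m\delta\le1-\gamma.
\]
By the choice of $d$, $(4m)^{a_1}N^{1/3-a_2}\le m^d$ for all large $m$. So (i) holds.

Suppose instead that the graph is 3-colorable, and start from $(1-\epsilon_0)x_0$. In each copy, use a constant uncertainty $\Delta\in[-1,1]$. Whatever the inputs are, that copy satisfies
\[
p'_N=\tilde z\,(1-\epsilon_0-p_N),\qquad\tilde z=-\frac{1-\jmath c\Delta}{1+\jmath c\Delta}.
\]
As $\Delta$ varies, $\tilde z$ covers the unit circle except for an arc of half-length $2\arctan(1/c)\le\gamma/6$. Choose $\tilde z$ within $\gamma/6$ of the corresponding entry of $z^*$. If \eqref{eq_term} held, then $\|p_N\|_\infty\le\sqrt\delta\le\gamma/6$, and hence $\|p'_N-z^*\|_\infty\le\gamma/2$. Since $\sqrt{\mathcal{Q}}$ is a seminorm bounded by $\|\cdot\|_\infty$, we would get $\mathcal{Q}(p'_N)\ge(1-\gamma/2)^2>1-\gamma$. This contradicts \eqref{eq_term}, so (ii) holds.
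\end{proof}

A conservative feasibility test must reject $(1-\epsilon_0)x_0$ in case (ii). If it runs in polynomial time and $\mathrm{P}\ne\mathrm{NP}$, it must therefore also reject that state in some instances of case (i).

\section{CONCLUSION}
\label{sec_con}

For independent norm-bounded blocks, we extended the one-sided guarantee of \cite{massera} to a two-sided one, using an SOCP of size quadratic in the horizon. Under Assumptions \ref{as_sym} and \ref{as_term}, the program matches every nonlinear causal policy with the same horizon and terminal ingredients, up to a fixed scaling of the state and a factor $O(\sqrt{n_x}(sN)^{1/3}\log(2N))$ in the uncertainty. The exponent $1/3$ is optimal for this program and, unless $\mathrm{P}=\mathrm{NP}$, for all polynomial-time feasibility tests.

These are worst-case bounds, and the constants have not been optimized. We do not know whether the factors $\sqrt{n_x}$ and $\log(2N)$ are needed, or whether a program of size linear in $N$ can give the same guarantee.

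\end{document}
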